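# Risk-Sensitive RL Beyond Stationary Policies: Variance-Constrained Control Has a Sharp Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for variance-constrained actor-critic methods bound the average reward and the average variance of a time-varying sequence of policies, yet compare that sequence only with the best stationary policy. We determine the cost of competing with the best time-varying policy under the same criterion. Consider finite Markov decision processes that reset with a fixed probability $1-\beta$ at every step. We give a randomized algorithm that finds an $\varepsilon$-optimal, $\varepsilon$-feasible policy in time polynomial in the model size times
$$\exp\Bigl((1+o(1))\,\frac{\ln^2(1/\varepsilon)}{4\ln(1/\beta)}\Bigr).$$
We prove that this is optimal, including the constant $4$, under the randomized Strong Exponential Time Hypothesis. In particular, no polynomial convergence rate is possible. The lower bound holds for every rational $\beta\in(0,1)$, with two actions, a constant Slater margin, and a stationary saddle point that is handed to the algorithm.

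## 1 Introduction

Risk-sensitive reinforcement learning gives up some expected reward in return for less uncertainty. In the average reward setting, a standard formulation maximizes the mean reward $\rho(\pi)$ subject to a bound $\Lambda(\pi)\le\alpha$ on the variance of the per-step reward. Zhong et al. (2020) treat this problem with Lagrangian and Fenchel duality. Their strongest stated guarantee is that the iterates $\pi^1,\dots,\pi^K$ of their algorithm, VARAC, satisfy
$$\frac1K\sum_{k}\rho(\pi^k)\ge\rho(\pi^*)-O(K^{-1/2}),\qquad \frac1K\sum_k\Lambda(\pi^k)\le\alpha+O(K^{-1/2}),\tag{1.1}$$
where $\pi^*$ is the best feasible stationary policy.

The learner and the comparator in (1.1) follow different rules. The learner changes its policy over time, and each of its variances is centered at the current mean. The comparator may not change. In ergodic problems with linear objectives and constraints this makes no difference, because stationary policies are optimal. Under a variance constraint, it can cost almost the entire range of the reward (Proposition 2.3).

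We therefore ask how far (1.1) can be improved: *at what rate can one approach the best of all policies that meet its averaged variance constraint?*

### 1.1 Motivating Applications

Centering each reward at its own mean charges for uncertainty but not for planned variation. A generator that announces a high output today and a low output tomorrow, and delivers both, creates no forecast error. Similarly, a trader with a schedule of cash flows is exposed to deviations from that schedule, whether or not the schedule is constant. In both cases the plan can depend on the calendar, so a stationary comparator is too weak.

### 1.2 Major Contribution

Write
$$L=\ln(1/\varepsilon),\qquad b=\ln(1/\beta),\qquad \mathcal E(\varepsilon)=\frac{L^2}{4b}.$$

Our first result is a lower bound (Theorem 4.4 and Corollary 4.5). Under the randomized Strong Exponential Time Hypothesis (SETH), accuracy $\varepsilon$ requires time $\exp((1-o(1))\mathcal E(\varepsilon))$, even with an arbitrary polynomial factor in the model size. It is already this hard to decide whether a given optimal stationary policy is optimal among all policies or can be improved by $\varepsilon$. The hard instances satisfy the saddle point, contraction, and Slater assumptions of Zhong et al.

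Our second result is an algorithm that matches this bound (Theorem 4.3). Together, the two results show that the best accuracy obtainable from $N\cdot\mathrm{poly}(\text{model size})$ operations is
$$\exp\Bigl(-(2+o(1))\sqrt{\ln(1/\beta)\,\ln N}\Bigr).\tag{1.2}$$

The exponent can be read as an area. The Fenchel dual variable becomes a sequence $(y_t)$. A trajectory survives $j$ steps without a reset with probability $\beta^j$, so it can test $y_{t+j}$ to precision $\sqrt{\varepsilon/\beta^j}$. The digits visible from time $t$ thus fill a triangle with base $L/b$ and height $L/2$.

The lower bound stores a truth assignment in this triangle. To keep a constant Slater margin, it makes the Lagrangian flat across all stored assignments. The algorithm has to deal with the fact that finer digits also affect the objective. It uses convexity to discard all but $\exp((1+o(1))\mathcal E(\varepsilon))$ candidate sequences, and a Fourier transform to do so in nearly linear time.

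### 1.3 Related Work

Variance-penalized Markov decision processes (MDPs) go back at least to Filar et al. (1989), who also consider a discounted stagewise variance. Cacciamani et al. (2026) advocate a time-inhomogeneous volatility criterion in finance. We claim no novelty for centering each reward at its own mean. However, we know of no earlier bounds on the complexity of approximating the resulting long-run problem.

When all rewards are centered at one long-run mean, a search over a single scalar suffices; see Brázdil et al. (2013) and Xia and Ma (2023). The Fenchel reformulation that we use is that of Xie et al. (2018). The hardness results of Mannor and Tsitsiklis (2011) concern a different quantity, the variance of the cumulative reward.

We do not rely on (1.1) being proved. In the descent argument of Zhong et al. (Section 4.4), a factor $y^*-\bar y_k$ changes sign between consecutive displays. For finite ergodic models, the stationary optimum can in any case be approximated in time polynomial in $1/\varepsilon$, by solving one linear program for each $y$ on a grid.

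Forgetting has been used to approximate ergodic blind MDPs (Chatterjee et al., 2024) and observable POMDPs (Golowich et al., 2022). The latter work also proves a conditional quasi-polynomial lower bound. Our model is fully observed, and our bounds agree in the leading constant of the exponent.

Our pruning step is a weighted form of the convex approximation method of Dudley (1974) and Bronshteyn and Ivanov (1975), written in the parametrization of Minty (1962). Chan (2017) and Arya et al. (2017) compute such approximations in nearly optimal time in fixed dimension. We need growing dimension and unequal scales. For this we use the Taylor method for nonuniform Fourier transforms (Anderson and Dahleh, 1996) and witness sampling (Seidel, 1995).

**Paper Organization.** Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 concludes, and Appendix A proves a computational lemma.

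**Notations.** We write $[H]=\{1,\dots,H\}$ and $\operatorname{dist}(y,G)=\min_{x\in G}|y-x|$. The rational number $\beta\in(0,1)$ is fixed, and implicit constants may depend on it.

## 2 Background

**Markov Decision Process.** We consider a finite MDP $(\mathcal S,\mathcal A,P,r)$ with rational data and $|r|\le1$. An instance $\mathcal M$ consists of the MDP, the distribution $\nu$ below, and a threshold $\alpha$. Its bit length is $|\mathcal M|$.

**Assumption 2.1 (Doeblin Condition).** There are a distribution $\nu$ and a transition kernel $\widetilde P$ such that
$$P(\cdot\,|\,s,a)=(1-\beta)\nu+\beta\widetilde P(\cdot\,|\,s,a)\quad\text{for all }(s,a).$$

We call the first branch a *reset*, and we take $s_0\sim\nu$.

Assumption 2.1 implies the contraction assumption of Zhong et al. with the uniform constant $\sqrt\beta$. Indeed, let $\sigma$ be the invariant law of a stationary policy $\pi$. Then $\beta\sigma\widetilde P^\pi\le\sigma$, so every $f$ with mean zero satisfies
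$$\|P^\pi f\|_\sigma^2=\beta^2\operatorname{Var}_\sigma(\widetilde P^\pi f)\le\beta^2\sigma\widetilde P^\pi f^2\le\beta\|f\|_\sigma^2 .$$

**Average Reward Setting.** A policy is a sequence of decision rules $\pi_t(\cdot\,|\,s)$. With $r_t=r(s_t,a_t)$, let $\rho_t=\mathbb E[r_t]$ and $\Lambda_t=\operatorname{Var}(r_t)$, and define
$$\rho(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\rho_t,\qquad \Lambda(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Lambda_t .$$
For stationary policies these are the quantities in (1.1). Dependence on the history adds nothing, since the rules $\pi_t(a\,|\,s)=\mathbb P(a_t=a\,|\,s_t=s)$ reproduce the law of each $(s_t,a_t)$.

**Lemma 2.2 (Forgetting).** Changing the initial distribution of a $T$-step policy changes each of $\frac1T\sum_{t<T}\rho_t$ and $\frac1T\sum_{t<T}\Lambda_t$ by at most $4/((1-\beta)T)$.

*Proof.* Couple the two runs at the first reset. The laws of $(s_t,a_t)$ are then within $\beta^t$ in total variation. Since $|r|\le1$ and $\Lambda_t=\min_{|y|\le1}\mathbb E(r_t-y)^2$, both $\rho_t$ and $\Lambda_t$ change by at most $4\beta^t$. Sum over $t$. ∎

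**Variance-Constrained Problem.** We study
$$V_{\rm all}=\sup\{\rho(\pi):\Lambda(\pi)\le\alpha\},\tag{2.1}$$
and assume that some policy is feasible. An *$\varepsilon$-solution* is a periodic policy, listed over one period, with $\rho(\pi)\ge V_{\rm all}-\varepsilon$ and $\Lambda(\pi)\le\alpha+\varepsilon$.

Let $V_{\rm stat}$ be the value of (2.1) over stationary policies. Let $V_{\rm avg}$ be the supremum of $\frac1K\sum_k\rho(\pi^k)$ over finite lists of stationary policies with $\frac1K\sum_k\Lambda(\pi^k)\le\alpha$.

Suppose that we cycle through such a list, running each policy for $i$ steps in the $i$-th cycle. By Lemma 2.2, the resulting policy attains both averages. Thus (1.1) is a statement about the criterion (2.1), and $V_{\rm stat}\le V_{\rm avg}\le V_{\rm all}$. The last gap can be almost maximal.

**Proposition 2.3 (Gain from Time Variation).** For each rational $\delta\in(0,1)$, there is a three-state instance satisfying Assumption 2.1, with a strictly feasible stationary policy, such that $V_{\rm avg}\le-1+\delta$ and $V_{\rm all}\ge1-\delta$.

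*Proof.* Let $\mathcal S=\{\circ,1-\delta,1\}$ and $\mathcal A=\{-1,1-\delta,1\}$. Set $r(s,a)=a$ if $a\ne s$, and $r(s,a)=-1$ otherwise. After a reward $x\ne-1$, the next state is $x$ with probability $\beta$. In all other cases it is $\circ$. Take $\alpha=\beta\delta^3/8$.

Always playing $-1$ has variance zero. Alternating between $1$ and $1-\delta$ also has variance zero, and has mean $1-\delta/2$.

Under a stationary policy, let $p_x$ be the stationary probability of reward $x$. For $x\ne-1$ we have $1-p_x\ge\beta p_x$, so $1-p_x\ge\beta/2$. Distinct rewards differ by at least $\delta$, and therefore
$$\Lambda\ge\frac{\delta^2}2\sum_{x\ne-1}p_x(1-p_x)\ge\frac{\beta\delta^2}{4}(1-p_{-1})\ge\frac{\beta\delta^2}{8}(\rho+1).$$
Averaging this inequality over a list proves the claim. ∎

**Saddle Points and the Slater Condition.** For stationary $\pi$, the Lagrangian of Zhong et al. can be written as
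$$\mathcal L(\lambda,\pi,y)=\rho(\pi)-\lambda\bigl(\Lambda(\pi)+(\rho(\pi)-y)^2-\alpha\bigr).$$
A *stationary saddle point* $(\lambda^*,\pi^*,y^*)$ satisfies $\mathcal L(\lambda^*,\pi,y)\le\mathcal L(\lambda^*,\pi^*,y^*)\le\mathcal L(\lambda,\pi^*,y^*)$ for all $\lambda\ge0$, stationary $\pi$, and $y$. The *Slater condition* holds with margin $\xi$ if some stationary policy has $\Lambda\le\alpha-\xi$.

**Complexity Hypotheses.** We use the hypotheses of Impagliazzo and Paturi (2001), in their versions for bounded-error randomized algorithms. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. SETH states that, for each $\gamma>0$, there is a clause width at which satisfiability cannot be solved in time $O(2^{(1-\gamma)n})$.

## 3 Algorithm

### 3.1 Problem Formulation

Set
$$\delta=\frac1{\lceil10/\varepsilon\rceil},\qquad T=\Bigl\lceil\frac4{(1-\beta)\delta}\Bigr\rceil,\qquad \mathcal Y=\delta\mathbb Z\cap[-1,1],\qquad \mathcal W=\delta\mathbb Z\cap[0,1].$$
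For a weight $w\in\mathcal W$, we first maximize $J_w(\pi)=\sum_{t<T}((1-w)\rho_t-w\Lambda_t)$ over $T$-step policies. We introduce one Fenchel dual variable for each step:
$$F(y)=\max_\pi\sum_{t<T}\mathbb E\bigl[(1-w)r_t-w(r_t-y_t)^2\bigr]=\max_\pi\Bigl[J_w(\pi)-w\sum_{t<T}(\rho_t-y_t)^2\Bigr].\tag{3.1}$$

For fixed $y\in\mathbb R^T$, this is a risk-neutral problem. Define $U_T=0$ and
$$U_t(s)=\max_a\Bigl[(1-w+2wy_t)\,r(s,a)-w\,r(s,a)^2+\beta\sum_{s'}\widetilde P(s'\,|\,s,a)\,U_{t+1}(s')\Bigr].\tag{3.2}$$
Omit the terms $-wy_t^2$ from (3.1). By backward induction, the optimal value from $(t,s)$ is then $U_t(s)+(1-\beta)\sum_{\tau>t}\langle\nu,U_\tau\rangle$. Hence the greedy policy in (3.2) attains $F(y)$, and
$$F(y)=\beta\langle\nu,U_0\rangle+\Phi_0,\qquad\text{where}\quad \Phi_t=\sum_{\tau=t}^{T-1}\bigl[(1-\beta)\langle\nu,U_\tau\rangle-wy_\tau^2\bigr].$$
The score $\Phi_t$ depends only on the suffix $(y_t,\dots,y_{T-1})$.

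**Proposition 3.1 (Decay of Influence).** Fix $y_0,\dots,y_{t-1}$. As a function of the suffix, $F-\Phi_t$ is convex, and it is $2\beta^j$-Lipschitz in $y_{t+j}$.

*Proof.* By induction in (3.2), $U_\tau(s)$ is convex in $y$ and $2\beta^i$-Lipschitz in $y_{\tau+i}$. Up to a constant, $F-\Phi_t$ equals $\beta\langle\nu,U_0\rangle+(1-\beta)\sum_{\tau<t}\langle\nu,U_\tau\rangle$. Its Lipschitz constant in $y_{t+j}$ is at most
$$2\beta^{t+j+1}+2(1-\beta)\sum_{\tau<t}\beta^{t+j-\tau}=2\beta^{j+1}.\qquad∎$$

### 3.2 Pruned Dual Search

Let $D$ be the least integer with $4\beta^D/(1-\beta)\le\delta$. Index the coordinates of a suffix from $0$, padding with zeros if there are fewer than $D$. Put $\langle x,x'\rangle_\beta=\sum_{j<D}\beta^jx_jx'_j$ and $\|x\|_\beta^2=\langle x,x\rangle_\beta$. Define the grid
$$\mathcal Z=\prod_{j<D}\{-2+4k/N_j:\ k=0,\dots,N_j\},\qquad N_j=\bigl\lceil2\sqrt{D\beta^j/\delta}\,\bigr\rceil .$$

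**Algorithm 1 (Pruned Dual Search).**

1. For each $w\in\mathcal W$, let $Y_T$ contain only the empty suffix, and perform the following steps.
   - **Dual Update.** For $t=T-1,\dots,0$ and each $z\in\mathcal Z$, select an $x\in\mathcal Y\times Y_{t+1}$ that maximizes $\Phi_t(x)-\|x-z\|_\beta^2$ up to an error of $\delta$. Let $Y_t$ be the set of selected suffixes.
   - **Policy Update.** Maximize $F$ over $Y_0$, and let $\pi^w$ be the corresponding greedy policy. Compute the averages $\rho^w$ and $\Lambda^w$ of $\rho_t$ and $\Lambda_t$ over its $T$ steps.
2. Find a distribution $p$ on $\mathcal W$ that maximizes $\sum_wp_w\rho^w$ subject to $\sum_wp_w\Lambda^w\le\alpha+7\delta$.
3. Output the policy whose period consists of $\lceil p_w|\mathcal W|/\delta\rceil$ copies of each $\pi^w$.

## 4 Theoretical Results

We first bound the error and the cost of Algorithm 1. We then prove the matching lower bound.

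### 4.1 Pruning Errors

**Lemma 4.1 (Pruning Error).** Let $R:\mathbb R^{T-t}\to\mathbb R$ be convex and $2\beta^j$-Lipschitz in coordinate $j$. Then
$$\max_{Y_t}\,(\Phi_t+R)\ge\max_{\mathcal Y\times Y_{t+1}}(\Phi_t+R)-3\delta .$$

*Proof.* Let $x^*$ attain the maximum on the right. Write a subgradient of $R$ at $x^*$ as $(2\beta^ju_j)_j$, so that $|u_j|\le1$. Round the first $D$ coordinates of $x^*+u$ to a point $z=x^*+u+e$ of $\mathcal Z$. Then $|e_j|\le2/N_j$, and so $\|e\|_\beta^2\le\delta$.

Let $x$ be the suffix selected for $z$, and put $v=x-x^*$. By convexity and $|v_j|\le2$,
$$R(x)-R(x^*)\ge2\langle u,v\rangle_\beta-4\sum_{j\ge D}\beta^j\ge2\langle u,v\rangle_\beta-\delta .$$
By the selection rule,
$$\Phi_t(x)-\Phi_t(x^*)\ge\|x-z\|_\beta^2-\|x^*-z\|_\beta^2-\delta=\|v\|_\beta^2-2\langle u+e,v\rangle_\beta-\delta .$$
The sum of the two bounds is $\|v-e\|_\beta^2-\|e\|_\beta^2-2\delta\ge-3\delta$. ∎

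### 4.2 Computation Cost

For $j<D$ we have $\beta^j/\delta>(1-\beta)/4$, so $N_j+1=O(\sqrt{D\beta^j/\delta})$. Also $D=O(L)$ and $\ln(1/\delta)=L+O(1)$. Therefore
$$\ln|\mathcal Z|\le\frac12\sum_{j\ge0}\max\{\ln(1/\delta)-bj,\,0\}+O(D\ln D)=\mathcal E(\varepsilon)+O(L\ln L).\tag{4.1}$$
Comparing every suffix with every grid point would double this exponent. The next lemma avoids that loss.

**Lemma 4.2 (Batched Maximization).** Let $\mathcal K=\prod_{j<D}\{0,\dots,N_j\}$, where each $N_j\ge1$. Let $f_1,\dots,f_n$ be affine functions with integer coefficients such that $|f_i|\le H$ on $\mathcal K$, where $H$ is an integer. A randomized algorithm that never errs finds an index maximizing $f_i(k)$, for every $k\in\mathcal K$, in total expected time
$$(n+|\mathcal K|)\cdot O(\ln(2nD))^D\cdot\mathrm{poly}\Bigl(H,\ \sum_jN_j,\ \ln n\Bigr).$$

*Proof.* The proof is given in Appendix A. ∎

### 4.3 Global Optimality of Pruned Dual Search

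**Theorem 4.3 (Upper Bound).** Under Assumption 2.1, Algorithm 1 returns an $\varepsilon$-solution with deterministic decision rules and period $O(\varepsilon^{-3})$. Its expected running time is
$$\mathrm{poly}(|\mathcal M|)\cdot\exp\bigl(\mathcal E(\varepsilon)+O(L\ln L)\bigr).$$

*Proof.* **Part 1: accuracy.** Fix $w\in\mathcal W$, and let $F_t$ be the maximum of $F$ over $\mathcal Y^t\times Y_t$. Fix the first $t$ coordinates of a maximizer for $F_{t+1}$. Proposition 3.1 and Lemma 4.1, applied with $R=F-\Phi_t$, give $F_t\ge F_{t+1}-3\delta$. By (3.1), $F_T\ge\max_\pi J_w-T\delta^2$ and $J_w(\pi^w)\ge F_0$. Hence
$$(1-w)\rho^w-w\Lambda^w\ge\max_\pi J_w/T-4\delta .$$

Let $\pi$ be feasible for (2.1). Cut it into blocks of length $T$ and apply Lemma 2.2 to each block. This gives
$$(1-w)\rho(\pi)-w\Lambda(\pi)\le(1-w)\rho^w-w\Lambda^w+5\delta .$$
Every $w'\in[0,1]$ is within $\delta/2$ of a point of $\mathcal W$. Means lie in $[-1,1]$ and variances lie in $[0,1]$, so
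$$\max_{w\in\mathcal W}\bigl[(1-w')(\rho^w-\rho(\pi))+w'(\Lambda(\pi)-\Lambda^w)\bigr]\ge-7\delta .$$
By the minimax theorem, some distribution $p$ satisfies both $\sum_wp_w\rho^w\ge\rho(\pi)-7\delta$ and $\sum_wp_w\Lambda^w\le\alpha+7\delta$. The program in Step 2 is thus feasible, with value at least $V_{\rm all}-7\delta$.

In Step 3, the frequency of $\pi^w$ is at least $p_w/(1+\delta)$. This rounding changes each average by at most $2\delta$. By Lemma 2.2, concatenation costs another $\delta$. The total error is at most $10\delta\le\varepsilon$. The period is at most $T|\mathcal W|(1+1/\delta)=O(\varepsilon^{-3})$.

**Part 2: running time.** Each of the $T|\mathcal W|$ pruning steps has $n\le|\mathcal Y||\mathcal Z|$ candidates. Each score is computed from (3.2) in time $\mathrm{poly}(|\mathcal M|,1/\varepsilon)$, and $|\Phi_t|\le4T$.

Adding $\|z\|_\beta^2$ to the selection objective does not change its maximizers, and makes it affine in the index $k\in\mathcal K$ of $z$. Round the coefficients of this affine function to multiples of $\delta/(1+\sum_jN_j)$. Every value changes by at most $\delta/2$, so an exact maximizer after rounding is a valid selection.

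After rescaling, Lemma 4.2 applies with $H$ and $\sum_jN_j$ polynomial in $1/\varepsilon$. Since $\ln n=O(L^2)$ and $D=O(L)$, we have $O(\ln(2nD))^D=\exp(O(L\ln L))$. The claim follows from (4.1). ∎

### 4.4 A Matching Lower Bound Under the Slater Condition

**Theorem 4.4 (Hard Instances).** Fix a rational $\beta\in(0,1)$. From a CNF formula $\varphi$ with $n$ variables and $m=n^{O(1)}$ clauses, one can compute in time $2^{O(\sqrt n)}$ an instance $\mathcal M$, a stationary policy $\pi^*$, and a number $g\in(0,1)$ with
$$\mathcal E(g)\le(1+o(1))\,n\ln2,$$
such that the following hold.

1. The instance has two actions, satisfies Assumption 2.1, and has Slater margin $1/18$. The triple $(3,\pi^*,\rho(\pi^*))$ is a stationary saddle point, and $V_{\rm stat}=V_{\rm avg}=\rho(\pi^*)$.
2. If $\varphi$ is unsatisfiable, every policy satisfies $\rho(\pi)-3(\Lambda(\pi)-\alpha)\le\rho(\pi^*)$. In particular, $V_{\rm all}=\rho(\pi^*)$.
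3. If $\varphi$ is satisfiable, then $V_{\rm all}\ge\rho(\pi^*)+g$.

**Corollary 4.5 (Lower Bound).** Under SETH, there are no constants $C$ and $\gamma>0$ for which an $\varepsilon$-solution can be computed in time
$$|\mathcal M|^C\exp\bigl((1-\gamma)\,\mathcal E(\varepsilon)\bigr).$$
Under ETH, time $|\mathcal M|^C\exp(o(L^2))$ is impossible. Both statements hold for instances with property 1, even if the saddle point is part of the input.

*Proof.* Take $\varepsilon=g/8$. If $\varphi$ is satisfiable, an $\varepsilon$-solution has $\rho-3(\Lambda-\alpha)\ge\rho(\pi^*)+g/2$. Otherwise this quantity is at most $\rho(\pi^*)$.

We can evaluate it to accuracy $g/5$. For each phase of the period, run the preceding $O(\ln(1/g))$ decision rules from $\nu$ in fixed precision, and use the coupling in Lemma 2.2. This takes time $2^{O(\sqrt n)}$ times the length of the output.

Since $|\mathcal M|=2^{O(\sqrt n)}$, the two running times in the statement would decide satisfiability in time $2^{(1-\gamma+o(1))n}$ and $2^{o(n)}$, respectively. ∎

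Consequently, under ETH, no method that spends $\mathrm{poly}(|\mathcal M|,K)$ time on $K$ iterations has optimality and feasibility gaps $\mathrm{poly}(|\mathcal M|)K^{-c}$ for (2.1), for any $c>0$. Theorem 4.3 and Corollary 4.5 together give (1.2).

Zhong et al. make one further assumption, that their norm-bounded network class is closed under the Bellman operators. We do not claim it for our instances. Its role is to control function approximation error, whereas our lower bound allows tabular policies and exact critics computed from the model.

We prove Theorem 4.4 through four lemmas, assuming that $n$ is large. The rewards lie in $[-3,3]$ until the last step, where we divide them by $3$. The actions are $\pm1$.

**Menus.** A *menu* is a finite nonempty set $G\subset[-1,1]$. Its points cut $[-1,1]$ into intervals $J$, called *cells*, with midpoints $c_J$. Let $\kappa(G)=\sum_J|J|^3/24$.

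To *draw from $G$* is to enter a state that records a cell $J$, chosen with probability $|J|/2$. In that state, action $a$ earns $c_J+2\sigma$, where

- $\sigma=+1$ if $J$ lies to the left of $\min G$;
- $\sigma=-1$ if $J$ lies to the right of $\max G$;
- $\sigma=a$ otherwise.

A rule *aims at* $x\in G$ if it plays $+1$ to the left of $x$ and $-1$ to the right of $x$.

**Lemma 4.6 (Cost of a Menu).** In a draw from $G$, every decision rule satisfies $|\mathbb E r|\le2$ and
$$\mathbb E(r-y)^2\ge\tfrac73-y^2+2\operatorname{dist}(y,G)^2-\kappa(G)\quad\text{for all }y\in\mathbb R .$$
If $y\in G$ and the rule aims at $y$, then equality holds and $\mathbb Er=2y$.

*Proof.* We have $\mathbb Ec_J=0$ and $\mathbb Ec_J^2=\frac13-\kappa(G)$. Thus $\mathbb Er=2\,\mathbb E\sigma$ and
$$\mathbb E(r-y)^2=\tfrac{13}3-\kappa(G)+y^2-4\,\mathbb E[\sigma(y-c_J)] .$$
The last expectation is maximized by playing the sign of $y-c_J$, which amounts to aiming at some $x\in G$. A rule that aims at $x$ has $\mathbb E\sigma=x$ and
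$$\mathbb E[\sigma(y-c_J)]=\frac12\int_{-1}^x(y-u)\,du-\frac12\int_x^1(y-u)\,du=\frac{1+y^2-(y-x)^2}2 .$$
Substitution proves both claims. ∎

**Encoding Bits.** Let $k=\lceil n^{1/4}\rceil$ and $B=2^{k+1}$. We use numbers with $I$ digits in base $B$, where $I$ is fixed below. The $i$-th digit of $x\in[0,1)$ is $\lfloor B^ix\rfloor\bmod B$. Its binary bits are numbered $0,\dots,k$, starting from the least significant.

For $i\in[I]$, $u\in[k]$, and $v\in\{0,1\}$, define
$$G_{i,u,v}=\{y\in B^{-I}\mathbb Z\cap(-1,1):\ \text{the $i$-th digit of $|y|$ is even and its bit $u$ equals $v$}\}.$$
The *default menu* is $G_\circ=\frac12B^{-I}\mathbb Z\cap[-1,1]$. Put $\Delta(G)=\kappa(G)-\kappa(G_\circ)$. For $G=G_{i,u,v}$, put $h_G(y)=2\operatorname{dist}(y,G)^2/\Delta(G)$.

**Lemma 4.7 (Separation).** We have $\Delta(G_{i,u,v})\ge B^{-2i}/48$. Moreover, for every $y$, $i$, and $u$, at least one $v\in\{0,1\}$ satisfies $h_{G_{i,u,v}}(y)\ge B^{-2}$.

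*Proof.* Note that $24\kappa(G)$ is the integral over $x\in[-1,1]$ of the squared length of the cell containing $x$. In particular, $\kappa(G_\circ)=B^{-2I}/48$.

Let $G=G_{i,u,v}$. The points $x$ for which the $i$-th digit of $|x|$ is odd have total measure $1$. They form intervals of length $B^{-i}$ that avoid $G$. Hence $\kappa(G)\ge B^{-2i}/24$, which gives the first claim.

The menu $G$ meets each closed interval in $[-1,1]$ between consecutive multiples of $B^{1-i}$. So all its cells have length at most $2B^{1-i}$, and $\Delta(G)\le B^{2-2i}/3$.

If $x\in G_{i,u,0}$ and $x'\in G_{i,u,1}$, then $\lfloor B^i|x|\rfloor$ and $\lfloor B^i|x'|\rfloor$ are distinct even integers. Thus $|x-x'|\ge B^{-i}$. Every $y$ is therefore at distance at least $B^{-i}/2$ from one of the two menus, and for that menu $h_G(y)\ge\frac32B^{-2}$. ∎

**Encoding the Formula.** A *slot* is a triple $(j,i,u)$ with integer $j\ge0$, $i\in[I]$, $u\in[k]$, and
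$$\beta^jB^{-2i}\ge B^{-2I}.\tag{4.2}$$
It stands for bit $u$ of digit $i$ at lag $j$. The number of slots with $i\ge2$ is at least
$$k\sum_{i=2}^I\frac{2(I-i)\ln B}b=\frac{k(I-1)(I-2)\ln B}b .$$
Let $I$ be the least integer for which there are at least $n$ such slots. Then $I\le3+\sqrt{nb/(k\ln B)}$, so
$$2I\ln B\le(2+o(1))\sqrt{nb\ln2}.\tag{4.3}$$
Let $W=O(\sqrt n)$ be one more than the largest lag of a slot.

Assign the variables of $\varphi$ to distinct slots with $i\ge2$. Assign two new *marker* variables $\zeta_0$ and $\zeta_1$ to the slots $(0,1,1)$ and $(1,1,1)$. Let $\mathcal C$ consist of the following $m+2$ clauses:

- $\neg\zeta_0\vee C$, for each clause $C$ of $\varphi$;
- $\neg\zeta_0\vee\neg\zeta_1$;
- the *bonus clause* $\neg\zeta_0\vee\zeta_0$.

A literal $\ell$ asserts that the variable in some slot $(j,i,u)$ has value $v$. Write $j_\ell=j$, $G_\ell=G_{i,u,v}$, and $h_\ell=h_{G_\ell}$.

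Let $\theta=B^{-2I}/96$. Every literal has weight $\theta_\ell=\theta$, except that the positive literal $\zeta_0$ has weight $\theta(1+B^{-2})$. That literal occurs only in the bonus clause. Set
$$q_\ell=\frac{\theta_\ell}{\beta^{j_\ell}\Delta(G_\ell)} .$$
By (4.2) and Lemma 4.7, $q_\ell\le1$.

**The Hard MDP.** Let $d=\lceil\log_2(2n+1)\rceil$. For each $C\in\mathcal C$, fix a map from $\{\pm1\}^d$ onto the literals of $C$. The *age* is the time since the last reset, where time $0$ counts as a reset. An *idle* state pays $-1$ under both actions. At each reset, one of the following types is chosen.

- With probability $1/2$, the type is *filler*. A filler draws from $G_\circ$ at ages $0,\dots,d-1$ and is idle afterwards.
- With probability $1/(2|\mathcal C|)$ for each $C\in\mathcal C$, the type is *checker of $C$*. A checker is idle at ages $0,\dots,d-1$, and its actions at those ages select a literal $\ell\in C$. From age $d$ on, it draws from $G_\circ$, with one exception: at age $d+j_\ell$ it draws from $G_\ell$ instead, with probability $q_\ell$.

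All draws use fresh randomness, and each step resets with probability $1-\beta$. The state records the type, the age capped at $d+W$, a checker's selecting actions, and the current menu and cell. There are $n^{O(1)}B^I=2^{O(\sqrt n)}$ states, and the model can be written down in time $2^{O(\sqrt n)}$.

Define the constants
$$\mu=\frac{(1-\beta)\beta^d}{2|\mathcal C|},\qquad c_*=\frac{23}{12}-\frac{\kappa(G_\circ)}2-\mu|\mathcal C|\theta,$$
and the continuous function
$$\Gamma(x_0,\dots,x_{W-1})=\sum_{C\in\mathcal C}\min_{\ell\in C}\bigl[\theta_\ell h_\ell(x_{j_\ell})+\theta-\theta_\ell\bigr].$$

**Lemma 4.8 (Lagrangian Decomposition).** Fix a policy and put $y_t=\rho_t+1/2$. Let $p_{t,C}(\ell)$ be the probability that $\ell$ has been selected, given that the state at time $t$ is a checker of $C$ of age $d$. As $T\to\infty$,
$$\frac1T\sum_{t<T}(\Lambda_t-\rho_t)\ge c_*+\frac\mu T\sum_{d<t<T}\sum_{C\in\mathcal C}\sum_{\ell\in C}p_{t,C}(\ell)\bigl[\theta_\ell h_\ell(y_{t+j_\ell})+\theta-\theta_\ell\bigr]-o(1).\tag{4.4}$$
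Suppose that at each time $t$ the policy aims at one point, which belongs to every menu drawn with positive probability at that time. Then this point is $y_t$, and (4.4) is an equality up to $o(1)$.

*Proof.* The age is independent of the type, so the state is idle with probability exactly $1/2$ at every time. Let $\omega_t(G)$ be the probability of drawing from $G$ at time $t$. Then $\sum_G\omega_t(G)=1/2$, and
$$y_t=\sum_G\omega_t(G)\,\mathbb E[r_t\,|\,G]\in[-1,1].$$
By Lemma 4.6,
$$\Lambda_t+\frac14=\mathbb E(r_t-y_t)^2\ge\frac{(1+y_t)^2}2+\frac76-\frac{y_t^2}2+\sum_G\omega_t(G)\bigl[2\operatorname{dist}(y_t,G)^2-\kappa(G)\bigr].$$
The quadratic terms outside the sum cancel. Dropping the nonnegative distance term for $G_\circ$, we obtain
$$\Lambda_t-\rho_t\ge\frac{23}{12}-\frac{\kappa(G_\circ)}2+\sum_{G\ne G_\circ}\omega_t(G)\,\Delta(G)\,\bigl(h_G(y_t)-1\bigr).\tag{4.5}$$

For $t>d$, the state at time $t$ is a checker of $C$ of age $d$ with probability $\mu$. The probability that this happens, that $\ell$ is selected, and that this checker draws from $G_\ell$ at time $t+j_\ell$ is
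$$\mu\,p_{t,C}(\ell)\,\beta^{j_\ell}q_\ell=\mu\,p_{t,C}(\ell)\,\theta_\ell/\Delta(G_\ell).$$
Sum (4.5) over time, and group the draws by the time at which the checker had age $d$. This gives (4.4), since the boundary terms are bounded independently of $T$. The last statement follows from the equality case of Lemma 4.6. ∎

For each $t$, the sum over $C$ and $\ell$ in (4.4) is at least $\Gamma(y_t,\dots,y_{t+W-1})$.

**Lemma 4.9 (Soundness).** If $\varphi$ is unsatisfiable, or if $x_0=x_1$, then $\Gamma(x_0,\dots,x_{W-1})\ge0$.

*Proof.* Give the variable in slot $(j,i,u)$ the value $v$ that minimizes $h_{G_{i,u,v}}(x_j)$, with ties resolved to $0$. By Lemma 4.7, every false literal has $h_\ell(x_{j_\ell})\ge B^{-2}$. All terms of $\Gamma$ other than the bonus term are nonnegative.

If $\zeta_0$ is false, the bonus term is nonnegative too, because $\theta(1+B^{-2})B^{-2}-\theta B^{-2}\ge0$.

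If $\zeta_0$ is true, the bonus term is at least $-\theta B^{-2}$. In this case some other clause is false. It is one of the clauses $\neg\zeta_0\vee C$ when $\varphi$ is unsatisfiable, and it is $\neg\zeta_0\vee\neg\zeta_1$ when $x_0=x_1$. That clause contributes at least $\theta B^{-2}$. ∎

*Proof of Theorem 4.4.* Set $\alpha=c_*-1/2$.

**Part 1: stationary policies.** Under a stationary policy, $y_t$ converges. Lemmas 4.8 and 4.9 and the continuity of $\Gamma$ then give
$$\Lambda(\pi)-\rho(\pi)\ge c_* .\tag{4.6}$$

Let $\pi^*$ select $\neg\zeta_0$ in every clause and aim at $0$, acting arbitrarily in states that it never visits. The point $0$ lies in both $G_\circ$ and $G_{1,1,0}$. The equality case of Lemma 4.8 gives $\rho(\pi^*)=-1/2$ and $\Lambda(\pi^*)=\alpha$. Thus (4.6) reads
$$\rho(\pi)-(\Lambda(\pi)-\alpha)\le\rho(\pi^*).$$
It follows that $V_{\rm stat}=V_{\rm avg}=\rho(\pi^*)$, and that $\mathcal L(1,\pi,y)\le\rho(\pi^*)=\mathcal L(\lambda,\pi^*,\rho(\pi^*))$ for all $\lambda$, $y$, and stationary $\pi$.

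The point $-1/2$ also lies in both menus, because $1/2$ has first digit $2^k$ and $k\ge2$. Aiming there instead gives a stationary policy with $\rho=-1$ and $\Lambda=\alpha-1/2$.

**Part 2: unsatisfiable formulas.** Here $\Gamma\ge0$ everywhere. By Lemma 4.8, inequality (4.6) holds for every policy.

**Part 3: satisfiable formulas.** Extend a satisfying assignment by $\zeta_0=1$ and $\zeta_1=0$. For $0\le j<W$, let $x_j\in[0,1)$ be the number whose bits store the variables in the slots of lag $j$, with all other bits zero. Every digit of $x_j$ is even. Bit $1$ of the first digit equals $1$ only for $j=0$.

At time $t$, aim at $y_t=\pm x_{t\bmod W}$, with signs chosen below. A checker that is due to reach age $d$ at a multiple of $W$ selects a literal that is true under the assignment. In the bonus clause this literal is $\zeta_0$. Every other checker selects $\neg\zeta_0$. These decisions depend only on the time and the state.

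The menus are symmetric about $0$, so every menu drawn at time $t$ contains $y_t$. Hence (4.4) is an equality, and the terms $h_\ell$ of the selected literals vanish. The literal $\zeta_0$ is selected once per period, so
$$\frac1T\sum_{t<T}(\Lambda_t-\rho_t)\to c_*-g_0,\qquad g_0=\frac{\mu\theta}{B^2W}.$$

Since $x_0\ge2/B$, we have $g_0\le\frac1W\sum_jx_j$. We can therefore choose one sign for each period so that the averages of $y_t$ converge to $g_0$. The resulting policy has $\rho=\rho(\pi^*)+g_0$ and $\Lambda=\alpha$.

**Part 4: scaling.** Divide the rewards by $3$ and $\alpha$ by $9$. The multiplier becomes $3$, the Slater margin becomes $1/18$, and the gain becomes $g=g_0/3$. By (4.3),
$$\ln(1/g)=2I\ln B+O(\ln B+\ln n)\le(2+o(1))\sqrt{nb\ln2}.$$
This is the claimed bound $\mathcal E(g)\le(1+o(1))\,n\ln2$. ∎

## 5 Conclusion

A polynomial rate against the best stationary policy cannot be extended to the best policy under the same averaged variance constraint, unless ETH fails. Fast mixing, strict feasibility, a known saddle point, and exact critics do not remove the obstruction. Under SETH, the optimal rate is (1.2), and Algorithm 1 attains it. Our bounds treat $\beta$ as fixed. It remains open to find the sharp complexity as $\beta\to1$, and to decide whether an upper bound of the same form holds when only stationary policies are assumed to contract.

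## Appendix A: Proof of Lemma 4.2

**Counting.** For a set $A\subseteq[n]$, we first compute
$$Q_A(k,s)=|\{i\in A:f_i(k)=s\}|$$
for all $k\in\mathcal K$ and all integers $|s|\le H$. Put $q=2H+1$ and $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Since $|f_i(k)-s|<q$,
$$Q_A(k,s)=\frac1q\sum_{a=0}^{q-1}\mathrm e(-as/q)\,S_a(k),\qquad S_a(k)=\sum_{i\in A}\mathrm e(af_i(k)/q).$$
The counts are integers, so it suffices to compute every $S_a(k)$ with error at most $1/4$.

Fix $a$. Write $f_i(k)=c_i+\sum_jv_{ij}k_j$ and $M_j=N_j+1$. Split $av_{ij}M_j/q=m_{ij}+x_{ij}$, where $m_{ij}\in\mathbb Z$ and $x_{ij}\in[0,1)$. Then
$$\mathrm e(av_{ij}k_j/q)=\mathrm e(m_{ij}k_j/M_j)\cdot\exp(2\pi\mathrm i\,x_{ij}k_j/M_j).$$
Replace the last factor by the first $R$ terms of its Taylor series. Its argument is imaginary and has modulus at most $2\pi$, so the error is at most $(2\pi)^R/R!$. Some $R=O(\ln(2nD))$ makes this at most $1/(16nD)$. The resulting error in $S_a(k)$ is at most
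$$n\Bigl(\bigl(1+\tfrac1{16nD}\bigr)^D-1\Bigr)\le\frac18 .$$

Expanding the product over $j$, the approximation equals
$$\sum_{l\in\{0,\dots,R-1\}^D}\ \prod_j\frac{(2\pi\mathrm ik_j/M_j)^{l_j}}{l_j!}\ \sum_{m\in\mathcal K}X_l(m)\,\mathrm e\Bigl(\sum_j\frac{m_jk_j}{M_j}\Bigr),$$
where
$$X_l(m)=\sum_{\substack{i\in A:\ m_{ij}\equiv m_j\ (\mathrm{mod}\ M_j)\\ \text{for all }j}}\mathrm e(ac_i/q)\prod_jx_{ij}^{l_j}.$$

For each $l$, one pass over $A$ builds the array $X_l$. The sum over $m$ is a $D$-dimensional discrete Fourier transform. Computing it one coordinate at a time gives its values at all $k$ in $O(|\mathcal K|\sum_jM_j)$ operations.

All intermediate quantities have modulus at most $n\exp(O(DR))$, and each output is a sum of products of $O(DR)$ factors. Fixed-point arithmetic with $\mathrm{poly}(D,\ln(nq|\mathcal K|))$ bits therefore keeps the additional error below $1/8$. Looping over the $qR^D$ pairs $(a,l)$ computes $Q_A$ within the stated time.

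**Finding Maximizers.** Taking $A=[n]$ gives $s(k)=\max_if_i(k)$ for every $k$. We then proceed in rounds.

In one round, for each $t=0,\dots,\lceil\log_2n\rceil$, sample a set $A_t$ that contains each index independently with probability $2^{-t}$. Compute the counts for $A_t$. For each binary position, also compute the counts for the set of indices in $A_t$ that have a $1$ in that position. Whenever $Q_{A_t}(k,s(k))=1$, these counts spell out the binary expansion of a maximizing index.

Suppose that $k$ has $h$ maximizers. Some sampling probability $p=2^{-t}$ lies in $(1/(2h),1/h]$. It isolates one maximizer with probability $hp(1-p)^{h-1}\ge1/6$. Hence the expected number of rounds until every $k$ has a maximizer is $O(\ln(2|\mathcal K|))$. Each round uses $O(\ln^2(2n))$ counting computations, and $\ln|\mathcal K|\le\sum_jN_j$. This proves the lemma. ∎
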